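# Short Proofs for Sequential Policy Iteration and Its Homotopy Initialization in Linear-Quadratic Stochastic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives short, self-contained proofs of the three theorems of Handwerker et al. on policy iteration for linear-quadratic games with state- and control-dependent noise. As in their work, state and own-control weights are positive definite and cross weights are positive semidefinite. The main simplification concerns the theorem that the homotopy initialization terminates for every mean-square stabilizable game. We move the drift shift to the right-hand side of the Riccati equation, so that one matrix inequality gives both the stability of the next iterate and a uniform lower bound on the step. The proof uses no optimal control theory and no monotonicity of costs along the homotopy. The same inequality allows a finite inner loop with a residual test and sharpens the bound on the number of steps. Stability preservation, and the comparison of sequential with simultaneous updates at equilibria where the latter have a nonexpansive derivative in a weighted block-maximum norm, follow from brief classical arguments.

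**Index Terms**—Differential games, Homotopy initialization, Lyapunov inequalities, Mean-square stability, Policy iteration

## I. Introduction

In a linear-quadratic (LQ) stochastic differential game, several players steer one noisy linear system, each with a quadratic cost of its own. Its feedback Nash equilibria solve coupled Riccati equations, which are usually treated by iteration. For noise that depends on the state and the controls, Handwerker, Thömmes, Günther, Varga, and Hohmann [1] proposed a policy iteration (PI) in which the players update in turn.

Their analysis contains three theorems. The first shows that every update keeps the closed loop mean-square stable. The second compares sequential and simultaneous updates near an equilibrium, provided the simultaneous update is nonexpansive to first order in a weighted block-maximum norm. The third shows that a homotopy in the drift finds a stabilizing starting point whenever one exists. This last theorem builds on the first and is the only one whose proof imports Riccati theory. We take it as the main target, and we prove all three under their original hypotheses.

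Stabilization by gradually removing a discount or a drift shift was developed for deterministic systems in, among others, [2]–[5]. The closest stochastic result is that of Zhang and Jia [6, Thm. 3.1], who use a more conservative step based on a trace. Cao, Wang, and Cao study a different scheme with one improvement per level, and their termination result [7, Prop. 2] assumes that the value matrices stay bounded.

The termination proofs in [1] and [6] obtain such a bound from optimal control. They quote the convergence of PI to the optimal gain of each shifted problem, observe that the sets of stabilizing gains are nested, and show that costs are monotone in the shift. This detour can be avoided. Before termination, the Riccati solution at *every* level satisfies one and the same linear inequality for the *unshifted* system, and that inequality bounds it directly.

The tools are classical. Square completion and monotone convergence of PI go back to Kleinman [8] and Wonham [9]; see [10] for the stochastic theory. Bounding the solutions of a Riccati inequality by means of a stabilizing feedback is the idea behind the maximality results of Willems [11] and Ait Rami and Zhou [12]. That Gauss–Seidel updates inherit a block-maximum contraction is found in [13, Sec. 3.1]. We prove what we need of these tools. Beyond linear algebra and calculus, the only imported fact is the second-moment formula (3).

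The contributions are:

1. A proof of the homotopy theorem [1, Thm. 3], including its step bound, that omits the optimality and monotonicity arguments of [1], [6] and proves the convergence statement they quote.
2. Proofs of [1, Thms. 1 and 2] without the expansion in the gain increment, the implicit function theorem, or the triangular splitting used there. These shorten the derivations in [1], but we claim no new mechanism for them.
3. For stabilizable systems, a step bound that is logarithmic in the initial shift and persists when the inner iteration is stopped by a residual test.

**Notation:** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices with the semidefinite order $\preceq$. Extreme eigenvalues are written $\lambda_{\min}$ and $\lambda_{\max}$. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\mathcal D$ for the Fréchet derivative, and $W$ for a scalar standard Brownian motion. Initial states are deterministic.

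## II. Problem Formulation

The players $i\in\mathcal I:=\{1,\dots,N\}$ control the state $x(t)\in\mathbb R^n$ of

$$
dx=\Bigl(Ax+\sum_i B_iu_i\Bigr)dt+\Bigl(Cx+\sum_i D_iu_i\Bigr)dW. \tag{1}
$$

Player $i$ has the running cost $x^\top Q_ix+\sum_j u_j^\top R_{ij}u_j$, where $Q_i\succ0$, $R_{ii}\succ0$, and $R_{ij}\succeq0$. A gain profile $K=(K_1,\dots,K_N)$ with $K_i\in\mathbb R^{m_i\times n}$ specifies the controls $u_i=-K_ix$. Put

$$
A_K:=A-\sum_iB_iK_i,\qquad C_K:=C-\sum_iD_iK_i,\qquad S_i(K):=Q_i+\sum_jK_j^\top R_{ij}K_j\succ0 .
$$

**Definition 1 (Mean-square stability).** A pair $(F,H)$ of $n\times n$ matrices is mean-square stable (MSS) if the solution of $dx=Fx\,dt+Hx\,dW$ satisfies $\mathbb E\|x(t)\|^2\to0$ for every initial state $x_0$. The Lyapunov operator of the pair is

$$
\mathcal L(X):=F^\top X+XF+H^\top XH,\qquad X\in\mathbb S^n. \tag{2}
$$

We write $\mathcal L_K$ for the operator of $(A_K,C_K)$, and $\mathcal K_{\rm MSS}$ for the set of profiles that make this pair MSS.

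The moments of a linear stochastic differential equation are bounded on compact time intervals. Itô's formula therefore gives, for every pair $(F,H)$ and every $X\in\mathbb S^n$,

$$
v(t):=\mathbb E\bigl[x(t)^\top Xx(t)\bigr]
\quad\Longrightarrow\quad
v'(t)=\mathbb E\bigl[x(t)^\top\mathcal L(X)x(t)\bigr],\quad t\ge0; \tag{3}
$$

see [10, Ch. 1]. The following assumption is needed only for termination of the homotopy.

**Assumption 1 (Stabilizability).** $\mathcal K_{\rm MSS}\ne\varnothing$.

**Problem 1.** Derive Theorems 1–3 of [1] from (3) by elementary arguments.

## III. Sequential Policy Iteration

This section establishes two sign rules and one minimum property. Stability preservation follows by combining them.

### A. Policy Evaluation

The sign rules are a form of the stochastic Lyapunov theorem [10, Thm. 1.5.3].

**Lemma 1 (Sign rules).** Let $\mathcal L$ be the operator of $(F,H)$, and let $X\in\mathbb S^n$.

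(a) If the pair is MSS, then $\mathcal L(X)\preceq0$ implies $X\succeq0$, and $\mathcal L$ is invertible.

(b) If $X\succeq0$ and $\mathcal L(X)\prec0$, then $X\succ0$ and the pair is MSS.

*Proof.* (a) The function $v$ in (3) is nonincreasing and tends to zero, so $x_0^\top Xx_0=v(0)\ge0$. Applying this to $\pm X$ shows that $\mathcal L$ has trivial kernel.

(b) For $x_0\ne0$ we have $v\ge0$ and $v'(0)<0$, so $v(0)>0$. Thus $X\succ0$. Choose $c>0$ with $\mathcal L(X)\preceq-cX$. Then $v'\le-cv$, and hence $\lambda_{\min}(X)\,\mathbb E\|x(t)\|^2\le e^{-ct}v(0)\to0$. ∎

Define the residual

$$
\mathcal E_i(P,K):=\mathcal L_K(P)+S_i(K).
$$

For $K\in\mathcal K_{\rm MSS}$, Lemma 1(a) shows that $\mathcal E_i(P,K)=0$ has exactly one solution $P_i(K)\in\mathbb S^n$, and that $P_i(K)\succeq0$.

### B. Policy Improvement

For $P\succeq0$, set $M_i:=R_{ii}+D_i^\top PD_i\succ0$ and

$$
\Gamma_i(P,K):=M_i^{-1}\Bigl(B_i^\top P+D_i^\top P\Bigl(C-\sum_{j\ne i}D_jK_j\Bigr)\Bigr).
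$$

This matrix does not depend on $K_i$. The terms of $\mathcal E_i(P,K)$ that contain $K_i$ are

$$
K_i^\top M_iK_i-K_i^\top M_i\Gamma_i-\Gamma_i^\top M_iK_i
=(K_i-\Gamma_i)^\top M_i(K_i-\Gamma_i)-\Gamma_i^\top M_i\Gamma_i. \tag{4}
$$

Hence $K_i=\Gamma_i$ minimizes $\mathcal E_i(P,K)$ in the semidefinite order when $P$ and the other gains are fixed.

### C. Preservation of Stability

Let $\mathcal U_i(K):=\Gamma_i(P_i(K),K)$, and let $\mathcal T_i(K)$ be the profile $K$ with $K_i$ replaced by $\mathcal U_i(K)$. For a permutation $\pi$ of $\mathcal I$, the sequential and the decoupled (simultaneous) iterations of [1] are

$$
\mathcal T^\pi_{\rm seq}:=\mathcal T_{\pi(N)}\circ\dots\circ\mathcal T_{\pi(1)},\qquad
\mathcal T_{\rm dec}:=(\mathcal U_1,\dots,\mathcal U_N).
$$

**Theorem 1 (Stability preservation [1, Thm. 1]).** Every $\mathcal T_i$ maps $\mathcal K_{\rm MSS}$ into itself. Thus a sequential sweep started in $\mathcal K_{\rm MSS}$ is well defined, and all its intermediate and final profiles lie in $\mathcal K_{\rm MSS}$.

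*Proof.* Let $P=P_i(K)\succeq0$ and $K'=\mathcal T_i(K)$. By $S_i(K')\succ0$ and (4),

$$
\mathcal L_{K'}(P)\prec\mathcal E_i(P,K')\preceq\mathcal E_i(P,K)=0 .
$$

Lemma 1(b) gives $K'\in\mathcal K_{\rm MSS}$. ∎

## IV. Local Comparison of Sequential and Decoupled Iteration

We next compare the two iterations at an equilibrium. The coupled equilibrium equations of [1] for $K^\star\in\mathcal K_{\rm MSS}$ are $\mathcal E_i(P_i^\star,K^\star)=0$ and $K_i^\star=\Gamma_i(P_i^\star,K^\star)$ for all $i$. Equivalently, $\mathcal U_i(K^\star)=K_i^\star$ for all $i$.

Given $\pi$ and weights $w_1,\dots,w_N>0$, define a norm on gain perturbations by

$$
|z|:=\max_{\ell\in\mathcal I}\frac{\|z_{\pi(\ell)}\|}{w_\ell}.
$$

The same symbol denotes the induced operator norm.

**Theorem 2 (Block-norm comparison [1, Thm. 2]).** Let $K^\star\in\mathcal K_{\rm MSS}$ solve the coupled equilibrium equations. Both iterations are differentiable at $K^\star$. If $q:=|\mathcal D\mathcal T_{\rm dec}(K^\star)|\le1$, then

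$$
|\mathcal D\mathcal T^\pi_{\rm seq}(K^\star)|\le q .
$$

*Proof.* The inequality $\mathcal L_K(P_1^\star)\prec0$ holds at $K^\star$ and hence nearby, so nearby profiles are stabilizing by Lemma 1(b). There each $\mathcal U_i$ is rational with nonvanishing denominators, by Cramer's rule. Since every $\mathcal T_i$ fixes $K^\star$, both iterations are smooth near $K^\star$.

Relabel the players so that $\pi$ is the identity. Then $K^+=\mathcal T^\pi_{\rm seq}(K)$ satisfies $K_i^+=\mathcal U_i(K_1^+,\dots,K_{i-1}^+,K_i,\dots,K_N)$. By the chain rule, $y:=\mathcal D\mathcal T^\pi_{\rm seq}(K^\star)z$ satisfies

$$
y_i=\bigl[\mathcal D\mathcal T_{\rm dec}(K^\star)\,\xi^i\bigr]_i,\qquad \xi^i:=(y_1,\dots,y_{i-1},z_i,\dots,z_N).
$$

Take the *first* index $i$ with $\|y_i\|/w_i=|y|$. Then $|y|\le q|\xi^i|\le|\xi^i|$. The blocks $y_1,\dots,y_{i-1}$ have weighted norms below $|y|$, so $|\xi^i|$ is attained at a block of $z$. Therefore $|y|\le q|z|$. ∎

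## V. Homotopy Initialization

This section proves the main theorem. We first write the algorithm of [1] so that all homotopy levels share one residual.

### A. The Shift as a Right-Hand Side

Stack the gains into one matrix $K$, and put $B:=[B_1\ \cdots\ B_N]$ and $D:=[D_1\ \cdots\ D_N]$. Then $A_K=A-BK$ and $C_K=C-DK$. For arbitrary weights $Q\succ0$ and $R\succ0$, the one-player versions of the maps in Section III are

$$
S(K):=Q+K^\top RK,\qquad \mathcal E(P,K):=\mathcal L_K(P)+S(K),
$$

$$
\Gamma(P):=(R+D^\top PD)^{-1}(B^\top P+D^\top PC).
$$

By (4),

$$
\mathcal E(P,\Gamma(P))\preceq\mathcal E(P,K)\qquad\text{for all }P\succeq0\text{ and all }K. \tag{5}
$$

Fix $\varepsilon_\beta>0$ and $\eta\in(0,1)$, and let

$$
\beta:=\max\bigl\{\tfrac12\lambda_{\max}(A^\top+A+C^\top C),\,0\bigr\}+\varepsilon_\beta .
$$

For $\sigma\in\mathbb R$, call $K$ *$\sigma$-stable* if $(A_K-(\beta-\sigma)I,\,C_K)$ is MSS. Thus $\beta$-stability means $K\in\mathcal K_{\rm MSS}$. The shifted pair has the operator

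$$
\mathcal L_K^\sigma(X)=\mathcal L_K(X)-2(\beta-\sigma)X,
$$

so policy evaluation at level $\sigma$ reads $\mathcal E(P,K)=2(\beta-\sigma)P$. Neither $\mathcal E$ nor $\Gamma$ depends on $\sigma$.

**Algorithm 1 (Homotopy initialization [1, Alg. 2]).** Set $K^0=0$ and $\sigma_0=0$. Iteration $k$ consists of the following steps.

1. Starting from $K_{(0)}=K^k$, compute for $j=0,1,\dots$ the matrices $P_{(j)}$ and $K_{(j+1)}$ from
$$
\mathcal E(P_{(j)},K_{(j)})=2(\beta-\sigma_k)P_{(j)},\qquad K_{(j+1)}=\Gamma(P_{(j)}). \tag{6}
$$
2. Let $(\widehat P^k,K^{k+1})$ be the limit of $(P_{(j)},K_{(j)})$.
3. Set $\sigma_{k+1}:=\sigma_k+\alpha_{k+1}$, where $\alpha_{k+1}:=\eta\nu_k/2$ and
$$
\nu_k:=\lambda_{\min}\bigl((\widehat P^k)^{-1/2}S(K^{k+1})(\widehat P^k)^{-1/2}\bigr)=\max\{\nu:\nu\widehat P^k\preceq S(K^{k+1})\}.
$$

The output is $K^k$ for the first $k$ with $\sigma_k\ge\beta$.

### B. Well-Posedness and Finite Termination

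Parts (i) and (ii) below also apply if the recursion is continued past the stopping index.

**Theorem 3 (Homotopy initialization [1, Thm. 3]).** Let $Q\succ0$, $R\succ0$, $\varepsilon_\beta>0$, and $\eta\in(0,1)$.

(i) The gain $K^0$ is $\sigma_0$-stable. If $K^k$ is $\sigma_k$-stable, then iteration $k$ is well defined, $\alpha_{k+1}>0$, and $K^{k+1}$ is $\sigma_{k+1}$-stable. Hence $K^k$ is $\sigma_k$-stable for every $k$.

(ii) If $\sigma_k\ge\beta$, then $K^k\in\mathcal K_{\rm MSS}$.

(iii) Under Assumption 1, take any $\bar K\in\mathcal K_{\rm MSS}$ and let $\bar P\succ0$ solve $\mathcal E(\bar P,\bar K)=0$. Then $\sigma_k\ge\beta$ after at most $\lceil\beta/\underline\alpha\rceil$ iterations, where

$$
\underline\alpha:=\frac{\eta\,\lambda_{\min}(Q)}{2\lambda_{\max}(\bar P)} .
$$

*Proof.* Since $\mathcal L_0^0(I)=A^\top+A+C^\top C-2\beta I\prec0$, Lemma 1(b) shows that $K^0$ is $\sigma_0$-stable. Now suppose that $K^k$ is $\sigma_k$-stable.

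*Step 1: The inner iteration.* Apply Theorem 1 to one player with drift $A-(\beta-\sigma_k)I$. It shows that (6) is well defined, with $P_{(j)}\succeq0$ and every $K_{(j)}$ $\sigma_k$-stable. By (6) and (5),

$$
\mathcal L^{\sigma_k}_{K_{(j+1)}}\bigl(P_{(j)}-P_{(j+1)}\bigr)=\mathcal E(P_{(j)},K_{(j+1)})-\mathcal E(P_{(j)},K_{(j)})\preceq0 .
$$

By Lemma 1(a), the matrices $P_{(j)}$ decrease, so they converge to some $\widehat P=\widehat P^k\succeq0$. By continuity, the gains converge to $\widehat K=K^{k+1}=\Gamma(\widehat P)$. Passing to the limit in (6) and using (5) gives

$$
\boxed{\ \mathcal E(\widehat P,K)\ \succeq\ \mathcal E(\widehat P,\widehat K)\ =\ 2(\beta-\sigma_k)\widehat P\quad\text{for every }K.\ } \tag{7}
$$

*Step 2: The equality in (7) gives stability.* It says that $\mathcal L^{\sigma_k}_{\widehat K}(\widehat P)=-S(\widehat K)\prec0$. By Lemma 1(b), $\widehat P\succ0$, so $\nu_k$ is defined and positive. For every $\sigma\le\sigma_{k+1}$ we have $2(\sigma-\sigma_k)\le\eta\nu_k$, and therefore

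$$
\mathcal L^\sigma_{\widehat K}(\widehat P)=2(\sigma-\sigma_k)\widehat P-S(\widehat K)\preceq-(1-\eta)S(\widehat K)\prec0 .
$$

By Lemma 1(b), $\widehat K$ is $\sigma$-stable for all these $\sigma$. The choice $\sigma=\sigma_{k+1}$ proves (i). The choice $\sigma=\beta$, available once $\sigma_{k+1}\ge\beta$, proves (ii), since $\sigma_0<\beta$.

*Step 3: The inequality in (7) gives termination.* Lemma 1 supplies $\bar P\succ0$. If $\sigma_k\le\beta$, then (7) at $K=\bar K$ yields

$$
\mathcal L_{\bar K}(\bar P-\widehat P)=-\mathcal E(\widehat P,\bar K)\preceq0 . \tag{8}
$$

Hence $\widehat P\preceq\bar P$ by Lemma 1(a), and so

$$
S(\widehat K)\succeq\lambda_{\min}(Q)\,I\succeq\frac{\lambda_{\min}(Q)}{\lambda_{\max}(\bar P)}\,\widehat P .
$$

Thus $\alpha_{k+1}\ge\underline\alpha$ as long as $\sigma_k\le\beta$, which proves (iii). ∎

**Remark 1 (Comparison with earlier proofs).** The reference gain $\bar K$ enters only through the unshifted system, and (8) replaces the last three ingredients in the following table.

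| Ingredient | Proof in [1] | Proof in [6] | Proof above |
|---|---|---|---|
| Stochastic Lyapunov theorem | cited | cited | proved in Lemma 1 |
| Convergence of the inner iteration | cited | cited | proved in Step 1 |
| Optimality of the limit gain | used | used | not used |
| Stability of a reference gain at earlier levels | used | Lemma 2.2 | not used |
| Monotonicity of costs in the level | proved | Lemma 2.3 | not used |

The limit is nevertheless the optimal gain named in [1, Alg. 2]. If $K$ is any $\sigma_k$-stable gain with value matrix $P$ at that level, then (7) gives $\mathcal L_K^{\sigma_k}(P-\widehat P)\preceq0$, and hence $\widehat P\preceq P$.

### C. Finite Inner Loops and a Sharper Bound

Steps 2 and 3 use only (7) and $\widehat P\succeq0$, so they tolerate an error in the inequality. Step 3 also discards the term $2(\beta-\sigma_k)\widehat P$, and keeping it improves the count. Inexact inner solutions and logarithmic counts have precedents among discrete-time discount methods [3], [4].

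For $\varepsilon>0$, replace the limit in Algorithm 1 by the first pair $(P_{(j)},K_{(j)})$ that passes the test

$$
\mathcal E(P_{(j)},K_{(j+1)})-2(\beta-\sigma_k)P_{(j)}\succeq-\varepsilon Q . \tag{9}
$$

For $\varepsilon=0$, leave the algorithm unchanged.

**Corollary 1 (Logarithmic step bound).** In the setting of Theorem 3(iii), let $\varepsilon\ge0$ and $\mu:=\lambda_{\max}(\bar P^{-1/2}S(\bar K)\bar P^{-1/2})$. The algorithm returns a gain in $\mathcal K_{\rm MSS}$ after at most

$$
\left\lceil\frac{(1+\varepsilon)\mu}{2\underline\alpha}\,\ln\Bigl(1+\frac{2\beta}{\mu}\Bigr)\right\rceil \tag{10}
$$

iterations. If $\varepsilon>0$, every inner loop is finite.

*Proof.* By Step 1, the left-hand side of (9) tends to zero, so the test is eventually passed when $\varepsilon>0$. The selected pair satisfies the equality in (7), so Step 2 applies unchanged.

Put $\tau_k:=\beta-\sigma_k$. By (5) and (9), or by (7) if $\varepsilon=0$, we have $\mathcal E(\widehat P,\bar K)\succeq2\tau_k\widehat P-\varepsilon Q$. Suppose $\tau_k>0$, and let $c:=(1+\varepsilon)\mu/(\mu+2\tau_k)$. Since $Q\preceq S(\bar K)\preceq\mu\bar P$,

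$$
\mathcal L^{\sigma_k}_{\bar K}(c\bar P)=-c\bigl(S(\bar K)+2\tau_k\bar P\bigr)\preceq-(1+\varepsilon)S(\bar K)\preceq\mathcal L^{\sigma_k}_{\bar K}(\widehat P).
$$

Lemma 1(b) shows that $\bar K$ is $\sigma_k$-stable, and Lemma 1(a) then gives $\widehat P\preceq c\bar P$. As in Step 3, $\alpha_{k+1}\ge\underline\alpha/c$. With $\theta:=2\underline\alpha/((1+\varepsilon)\mu)$, this implies

$$
\mu+2\tau_{k+1}\le(1-\theta)(\mu+2\tau_k)\le e^{-\theta}(\mu+2\tau_k).
$$

Consequently, $\tau_k>0$ forces $\mu<e^{-\theta k}(\mu+2\beta)$, which proves (10). ∎

The constants $\mu$ and $\underline\alpha$ do not depend on the shift. Since $\ln(1+s)\le s$, the bound (10) with $\varepsilon=0$ never exceeds that of Theorem 3.

## VI. Conclusion

The three theorems of [1] follow from the second-moment formula by elementary arguments, which resolves Problem 1. Stability preservation is one chain of matrix inequalities, and the local comparison follows from inspecting the first maximal block. For the homotopy, the equality in (7) certifies the next level, while under stabilizability the inequality in (7) keeps the steps bounded away from zero. Because the argument never uses optimality, it also covers inner iterations stopped by the residual test (9).
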